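# The sample inner product test frees TRish from its normalization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRish_AS algorithm of Bellavia, Morini and Rebegoldi combines normalized stochastic steps with the inner product and orthogonality tests of Bollapragada, Byrd and Nocedal. Its convergence theorem assumes the exact tests and a ratio $\kappa<1.0035$ between the two normalization parameters. Its implementation uses the sample tests and ratios up to 64. We analyse the implemented method. The sample tests do not enforce the exact ones, but when the inner product tolerance $\theta$ is below one they bound the influence of every sampled gradient on the steplength. From this we prove almost sure convergence for every $\kappa$ on smooth convex finite sums with components bounded below. We also prove convex and nonconvex iteration bounds in which $\kappa$ does not appear and which cover pure trust-region steps. Examples show that both results fail for $\theta>1$, that without the test the sample size must grow like $\kappa^2$, and that with the recommended settings the method can diverge if the components are unbounded below.

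## 1. Introduction

Let $F_1,\dots,F_N:\mathbb R^n\to\mathbb R$ be continuously differentiable. Our subject is the problem

$$\min_{x\in\mathbb R^n}F(x)\equiv\frac1N\sum_{i=1}^NF_i(x)\tag{1.1}$$

and its solution by TRish_AS [2], a version of the TRish algorithm [4] with an adaptive sample size.

TRish takes a trust-region step of length $\alpha$ when the norm of the stochastic gradient lies in $[1/\gamma_1,1/\gamma_2]$, and a stochastic gradient (SG) step otherwise. Steplength and direction come from the same sample, so the expected step may point uphill. The analyses with constant parameters pay for this through the ratio $\kappa=\gamma_1/\gamma_2$. Under bounded variance, the guaranteed accuracy deteriorates like $\kappa^2$, see [5] and [2, Theorem 2.2]. Convergence to a solution follows from [2, Theorem 2.3] if the *exact* tests of [3], which involve $\nabla F$, hold with tolerances $\theta,\nu$ and

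$$\kappa^{-2}>1-\frac1{4(1+\theta^2+\nu^2)}.$$

For the recommended values $\theta=0.9$, $\nu=5.84$, this means $\kappa<1.0035$. The experiments in [2] use the *sample* tests and $2\le\kappa\le64$. They suggest that adaptive sampling makes the method less sensitive to $\gamma_1$ and $\gamma_2$, but this convergence theorem does not apply to them.

The gap between exact and sample tests is present even for SG steps. The theorems in [3] concern the exact tests, as do those in later work such as [13, 15]. Jastrzębski [11] shows that a test on the current sample cannot guarantee the exact norm condition in general, and analyses a different rule, which fixes the accuracy before sampling. The bias of normalized and clipped steps is also well known [10, 12]. Existing remedies are large samples [10], momentum [6], or a second independent sample for the normalization [8, 16].

We leave the algorithm unchanged and ask what the sample tests actually enforce. To first order, the statistic of the sample inner product test is the jackknife variance [7] of the logarithm of the gradient norm. The test therefore controls the quantity that TRish normalizes by. For $\theta<1$, any $\nu$, and any additional safeguard, this leads to the following results.

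1. The iterates converge almost surely to a minimizer, for every $\kappa$, when the components are smooth, convex and bounded below and the solution set is nonempty and bounded (Theorem 3.1). To our knowledge this is new for the implemented tests even when $\kappa=1$.
2. A prescribed accuracy $\epsilon$ is reached within explicit iteration bounds that depend on $\alpha,\gamma_1,\gamma_2$ only through one effective stepsize (Theorem 3.3). The initial sample size required is independent of all three. For least squares it is $O(1+\max_iF_i(x_*)/\epsilon)$, whatever the dimension and conditioning.
3. Both statements fail for $\theta>1$. Without the test, a sample larger by a factor of order $\kappa^2$ is necessary (Section 4).

Section 2 states the algorithm and the basic property of the tests. Section 3 contains the convergence analysis, Section 4 the examples, and Section 5 some closing remarks.

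**Notation.** The norm is Euclidean, and $\mathbb E_k$ is the expectation given the history before iteration $k$. A subscript $S\subseteq\{1,\dots,N\}$ denotes an average over $S$, as in $F_S=|S|^{-1}\sum_{i\in S}F_i$. We write $F_*=\inf F$.

## 2. The algorithm and the sample tests

The TRish step is $p=-\alpha w(\|g\|)g$, with $p=0$ if $g=0$, where

$$w(t)=\min\{\gamma_1,\max\{\gamma_2,1/t\}\}.$$

Here $0<\gamma_2\le\gamma_1<\infty$, but in Section 3.2 we also allow $\gamma_2=0$ and $\gamma_1=\infty$. We call a positive function $v$ *admissible* if $v(t)$ is nonincreasing and $tv(t)$ is nondecreasing. The function $w$ is admissible.

Let $S$ be a sample of size $s\ge2$ and let $g=\nabla F_S(x)$. We say that $S$ *passes* at $x$ if

$$\frac1{s(s-1)}\sum_{i\in S}\big(\nabla F_i(x)^Tg-\|g\|^2\big)^2\le\theta^2\|g\|^4,\tag{2.1}$$

$$\frac1{s(s-1)}\sum_{i\in S}\Big\|\nabla F_i(x)-\frac{\nabla F_i(x)^Tg}{\|g\|^2}\,g\Big\|^2\le\nu^2\|g\|^2.\tag{2.2}$$

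If $g=0$, the sample passes only when all its gradients vanish.

> **Algorithm 1: TRish_AS**
>
> Given $x_0$, $\alpha$, $\gamma_1$, $\gamma_2$, $\theta$, $\nu$ and $s_0\in\{2,\dots,N\}$, for $k=0,1,\dots$ do:
>
> 1. Draw $S_k$ uniformly among the subsets of size $s_k$.
> 2. If $s_k=N$, or if $S_k$ passes at $x_k$ and no safeguard objects, *accept*: set $g_k=\nabla F_{S_k}(x_k)$ and $s_{k+1}=s_k$.
> 3. Otherwise *reject*: choose $s_{k+1}\in\{s_k+1,\dots,N\}$, and let $g_k$ be the gradient of a fresh uniform sample of that size.
> 4. Set $p_k=-\alpha w(\|g_k\|)g_k$ and $x_{k+1}=x_k+p_k$.

The safeguard and the new size may be any measurable functions of $S_k$ and the history. This covers the size formula and the running-average safeguard of [2, Algorithm 2], with two conventions. First, the initial step is untested in [2], which only changes the starting point. Second, (2.2) is printed there without the factor $1/s$. We use the form of [3], for which the size formula does increase the sample size after a failure.

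Whenever $\theta<1$, we set

$$c=1-\theta,\qquad\Gamma=\frac{\theta^2}{1-\theta}+\nu^2.$$

The first lemma describes the effect of deleting one index from a sample that passes.

**Lemma 2.1.** *Let $\theta<1$, and let a sample $S$ of size $s$ pass at $x$. Write $g=\nabla F_S(x)$ and $g_{-i}=\nabla F_{S\setminus\{i\}}(x)$. Then, for all $i\in S$,*

$$\|g_{-i}\|\ge c\|g\|,\qquad\|\nabla F_i(x)\|\le C_s\|g\|,\qquad C_s=1+s\sqrt{\theta^2+\nu^2}.\tag{2.3}$$

*Moreover, for every admissible $v:[0,\infty)\to(0,\infty)$, the ratios $r_i=v(\|g\|)/v(\|g_{-i}\|)$ satisfy*

$$r_i\ge c,\qquad\frac1s\sum_{i\in S}\phi(r_i)\le\frac\Gamma{s-1},\qquad\phi(r)=\frac{(r-1)^2}r.\tag{2.4}$$

**Proof.** The case $g=0$ is trivial. Otherwise write

$$g-g_{-i}=\frac{\nabla F_i(x)-g}{s-1}=a_ig+\|g\|b_i,\qquad b_i^Tg=0.$$

Then $\sum_ia_i=0$, and the two tests read

$$\sum_ia_i^2\le\frac s{s-1}\theta^2,\qquad\sum_i\|b_i\|^2\le\frac s{s-1}\nu^2.\tag{2.5}$$

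This gives the second inequality in (2.3). Since $a_i^2=(\sum_{j\ne i}a_j)^2\le(s-1)\sum_{j\ne i}a_j^2$, we have $sa_i^2\le(s-1)\sum_ja_j^2$, and so $|a_i|\le\theta$. Hence $\rho_i=\|g_{-i}\|/\|g\|$ satisfies

$$\rho_i=\sqrt{(1-a_i)^2+\|b_i\|^2}\ge1-a_i\ge c.$$

By admissibility, $r_i$ lies between $1$ and $\rho_i$. Thus $r_i\ge c$ and $\phi(r_i)\le\phi(\rho_i)$. If $\rho_i<1$, then $1-\rho_i\le a_i$ and $\phi(\rho_i)\le a_i^2/c$. If $\rho_i\ge1$, the triangle inequality gives $\phi(\rho_i)\le(\rho_i-1)^2\le a_i^2+\|b_i\|^2$. Summing and using (2.5) proves (2.4). □

Since $\log\rho_i=-a_i$ to first order, (2.1) requires the linearized jackknife variance $\frac{s-1}s\sum_ia_i^2$ of $\log\|g\|$ to be at most $\theta^2$. The constants in (2.4) do not depend on $v$. This is why $\kappa$ will disappear from the analysis.

## 3. Convergence results

### 3.1. Almost sure convergence

**Assumption 3.1.** Each $F_i$ is bounded below and has an $L$-Lipschitz gradient.

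**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose $\theta<1$, $\gamma_2>0$ and $\alpha\gamma_1L<2$.*

1. *Almost surely, at least one of the following occurs:*
   - *(a) $s_k=N$ for all large $k$, and $\nabla F(x_k)\to0$;*
   - *(b) $\liminf_k\max_i\|\nabla F_i(x_k)\|=0$;*
   - *(c) $F(x_k)\to\infty$.*
2. *If the $F_i$ are convex and the set of minimizers of $F$ is nonempty and bounded, then $x_k$ converges almost surely to a minimizer.*

**Proof.** After adding constants, we may assume $F_i\ge0$. Let $\delta=1-\alpha\gamma_1L/2\in(0,1)$. By the descent lemma, a step computed from a sample $S$ satisfies

$$F_S(x+p)\le F_S(x)-\alpha\gamma_2\delta\|\nabla F_S(x)\|^2.\tag{3.1}$$

*Item 1.* The sequence $s_k$ is eventually constant. If its limit is $N$, then (3.1) gives (a).

Now fix $s<N$ and $M,\epsilon>0$. Suppose that $s_k=s$ and $F(x_k)\le M$. Fix a sample $S$ of size $s$, and suppose that it is drawn repeatedly from iteration $k$ on. We have $0\le F_S(x_k)\le NM$. By (3.1), there is a number $K$, independent of $k$ and of the history, such that within $K$ iterations either a rejection occurs or we reach a point $y$ with

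$$\|\nabla F_S(y)\|\le c\,\epsilon/C_s^2.$$

If some sample of size $s$ fails at $y$, drawing it next causes a rejection. Otherwise all such samples pass at $y$. Then (2.3) gives $\|\nabla F_i(y)\|\le C_s\|\nabla F_S(y)\|\le\epsilon$ for $i\in S$. For $j\notin S$, choose $i\in S$ and let $T=S\setminus\{i\}$. Applying (2.3) first to $T\cup\{j\}$ and then to $S$, we obtain

$$\|\nabla F_j(y)\|\le C_s\|\nabla F_{T\cup\{j\}}(y)\|\le\frac{C_s}c\|\nabla F_T(y)\|\le\frac{C_s^2}c\|\nabla F_S(y)\|\le\epsilon.$$

Thus, with conditional probability at least $q=\binom Ns^{-(K+1)}$, either the sample size increases or an iterate satisfies $\max_i\|\nabla F_i\|\le\epsilon$.

Let $E$ be the event that $s_k=s$ and $\max_i\|\nabla F_i(x_k)\|>\epsilon$ for all $k\ge k_0$. We have shown that $\mathbb E_k[\mathbf 1_E]\le1-q$ whenever $k\ge k_0$ and $F(x_k)\le M$. By Lévy's zero-one law, $\mathbb E_k[\mathbf 1_E]\to\mathbf 1_E$ almost surely. Hence, almost surely on $E$, the inequality $F(x_k)\le M$ holds only finitely often. A countable union over $s,k_0,M,\epsilon$ proves the claim.

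*Item 2.* We first exclude (c). Let $x_*$ be a minimizer. Let $f_k$ be the sample function with $g_k=\nabla f_k(x_k)$, and set $g_k^*=\nabla f_k(x_*)$. Convexity, smoothness and $f_k\ge0$ give (see [14, Theorem 2.1.5])

$$g_k^T(x_k-x_*)\ge f_k(x_k)-f_k(x_*)+\frac{\|g_k-g_k^*\|^2}{2L},\qquad f_k(x_k)\ge\frac{\|g_k\|^2}{2L}.$$

The stepsize $\eta_k=\alpha w(\|g_k\|)$ is at most $2(1-\delta)/L$. Therefore

$$\begin{aligned}
g_k^T(x_k-x_*)-\frac{\eta_k}2\|g_k\|^2&\ge\delta f_k(x_k)-f_k(x_*)+\frac{\|g_k-g_k^*\|^2-(1-\delta)\|g_k\|^2}{2L}\\
&\ge\delta f_k(x_k)-f_k(x_*)-\frac{\|g_k^*\|^2}{2L\delta}.
\end{aligned}$$

There are finitely many samples, so for some constant $C$,

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2\alpha\gamma_2\delta f_k(x_k)+C.$$

Consequently the Cesàro means of $f_k(x_k)$ are bounded.

Let $i_k$ be the first index maximizing $F_i(x_k)$. It belongs to $S_k$ with conditional probability at least $2/N$. By the strong law for bounded martingale differences, this happens almost surely on a set of iterations of positive lower density. At all but finitely many of them $S_k$ is accepted, and then $f_k(x_k)\ge F(x_k)/N$. Hence (c) has probability zero.

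Since the solution set is nonempty and bounded, $\|\nabla F\|$ is bounded away from zero outside a ball. In case (a), the iterates therefore have a limit point $z$ that minimizes $F$. In case (b), they have a limit point $z$ that minimizes every $F_i$. In both cases $z$ minimizes $f_k$ for all large $k$. A gradient step on $f_k$ with stepsize below $2/L$ does not increase the distance to $z$. Thus $x_k\to z$. □

Compared with [2, Theorem 2.3], there is no restriction on $\kappa$ and no assumption on the variance. The stepsize condition is the one already needed with exact gradients. For linear models, the iterates remain in $x_0$ plus the span of the feature vectors, and the solution set only has to be bounded there.

Theorem 3.1 is qualitative, because the waiting time in its proof is exponential in $K$. We now turn to explicit bounds.

### 3.2. Bounds independent of the normalization parameters

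In this subsection $\gamma_2=0$ and $\gamma_1=\infty$ are allowed. For a unit vector $u$ with $m=u^T\nabla F(x)>0$, define the *noise ratio*

$$\zeta(x,u)=\frac1{m^2}\min\Big\{\frac1N\sum_{i=1}^NY_i^2:\ \sum_{i=1}^NY_i=0,\ \ Y_i\le u^T\nabla F_i(x)\ \text{for all }i\Big\}.\tag{3.2}$$

The choice $Y_i=u^T\nabla F_i(x)-m$ is feasible. Hence $\zeta$ is at most the relative variance of the component gradients in the single direction $u$. It can be much smaller, since fluctuations that only help descent are not counted.

**Lemma 3.2.** *Let $\theta<1$. At iteration $k$, let $u$ be a unit vector, determined by the history, with $m=u^T\nabla F(x_k)>0$. Let $G\ge\max_i\|\nabla F_i(x_k)\|$, and let $H^2\ge\mathbb E_k\|\nabla F_T(x_k)\|^2$, where $H>0$ and $T$ is a uniform sample of size $s_k-1$. Suppose that*

$$s_k-1\ge\Gamma\max\{2,\ 32\,\zeta(x_k,u)/c^2\}.\tag{3.3}$$

*If $\pi_k$ is the conditional probability of a rejection, then*

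$$\mathbb E_k[u^Tp_k]\le-\alpha w(H)\Big(\frac c4m-\frac{32GH}{cm}\pi_k\Big),\qquad\mathbb E_k\|p_k\|^2\le4\alpha^2w(H)^2H^2.\tag{3.4}$$

**Proof.** We drop the index $k$ and the argument $x_k$. By Jensen's inequality, $\mathbb E\|\nabla F_{S'}\|^2\le H^2$ for a uniform sample $S'$ of any size at least $s-1$. In particular $m\le\|\nabla F\|\le H$. If $s=N$, (3.4) follows at once from admissibility, so let $s<N$.

Admissibility gives $tw(t)\le w(H)\max\{t,H\}$. Thus the accepted step and the replacement step each contribute at most $2\alpha^2w(H)^2H^2$ to $\mathbb E\|p\|^2$. This proves the second inequality. We prove the first in four steps.

*Step 1: setting.* Let $Z_i=u^T\nabla F_i$. By the optimality conditions, the minimizer in (3.2) is $Y_i=\min\{Z_i,\ell\}$ for some $\ell\ge0$. Put $P_i=Z_i-Y_i$. Then $|Y_i|\le G$ and $0\le P_i\le G$, and the mean of the $P_i$ is $m$.

Let $t_0=cm/8$ and $v(t)=w(\max\{t,t_0\})$. This function is admissible and bounded by $\bar v=w(t_0)$.

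Given $S$, draw $i$ uniformly from $S$ and set $T=S\setminus\{i\}$. Then $T$ is uniform, and given $T$, the index $i$ is uniform in the complement $T^c$. Let $\mathcal A$ be the event of acceptance, and define

$$W=v(\|\nabla F_S\|)\mathbf 1_{\mathcal A},\qquad V=v(\|\nabla F_T\|),\qquad\bar V=\mathbb E[V],\qquad\omega=\frac{N-s+1}N.$$

Since $v(t)\ge w(H)H/(H+t)$, Jensen's inequality gives $\bar V\ge w(H)/2$.

On $\mathcal A$, Lemma 2.1 applies. By (3.3) and the convexity of $\phi$, the mean $\bar r$ of the ratios $r_j$, $j\in S$, satisfies $\phi(\bar r)\le1/2$. Hence $\bar r\le2$, and $\mathbb E[V\mid S]\ge W/\bar r\ge W/2$. Also $(W-V)^2/V=W\phi(r_i)$ on $\mathcal A$. Therefore

$$\mathbb E[W]\le2\bar V,\qquad\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{(W-V)^2}V\Big]\le\frac{2\Gamma}{s-1}\bar V.\tag{3.5}$$

*Step 2: the nonnegative part.* By (2.4), $W\ge cV-\bar v\mathbf 1_{\mathcal A^c}$. Conditioning on $S$ shows that

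$$\mathbb E[WP_S]=\mathbb E[WP_i]=\mathbb E[WP_T].$$

Conditioning on $T$ shows that $\mathbb E[VP_i]=\mathbb E[VP_{T^c}]$. Since $\omega P_{T^c}+(1-\omega)P_T=m$, we obtain

$$\mathbb E[WP_S]=\mathbb E\big[W(\omega P_i+(1-\omega)P_T)\big]\ge c\bar Vm-\bar vG\pi.\tag{3.6}$$

*Step 3: the centred part.* Let $D=Y_i-Y_{T^c}$. Because the $Y_j$ sum to zero,

$$\mathbb E[D\mid T]=0,\qquad\mathbb E[D\mid S]=Y_S/\omega,\qquad\mathbb E[D^2\mid T]\le\zeta m^2/\omega,\qquad|D|\le2G.$$

It follows that $\mathbb E[WY_S]=\omega\,\mathbb E[(W-V)D]$. On $\mathcal A^c$ the integrand is at most $2\bar vG$ in absolute value. On $\mathcal A$ we use the Cauchy–Schwarz inequality, followed by (3.5) and (3.3):

$$\begin{aligned}
|\mathbb E[WY_S]|&\le\omega\,\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{(W-V)^2}V\Big]^{1/2}\mathbb E[VD^2]^{1/2}+2\bar vG\pi\\
&\le\bar Vm\sqrt{\frac{2\Gamma\zeta}{s-1}}+2\bar vG\pi\le\frac c4\bar Vm+2\bar vG\pi.
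\end{aligned}\tag{3.7}$$

*Step 4: the actual step.* For $0<t<t_0$ we have $0\le t(w(t)-v(t))\le t_0v(t)$, and $w=v$ for $t\ge t_0$. Replacing $v$ by $w$ on $\mathcal A$ therefore changes $\mathbb E[WZ_S]$ by at most $t_0\mathbb E[W]\le c\bar Vm/4$. A replacement step has length at most $\alpha Gw(G)\le\alpha G\bar v$. Together with (3.6) and (3.7), this gives

$$-\frac1\alpha\mathbb E[u^Tp]\ge\frac c2\bar Vm-4\bar vG\pi.$$

It remains to use $\bar V\ge w(H)/2$ and $\bar v\le w(H)H/t_0$. □

The lemma charges the price of a rejection only in proportion to its probability. These probabilities have a bounded sum, since each rejection increases the sample size.

To state the theorem, let $\mathcal D$ be a set containing $x_0$, and let $u(x)$ be a unit vector for each $x\in\mathcal D$. Let $\tau$ be the first $k$ with $x_k\notin\mathcal D$, and let $J$ be the number of rejections at iterations $k<\tau$.

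**Assumption 3.2.** The norms $\|\nabla F_i\|$ are bounded by $G$ on $\mathcal D$, and

$$s_0\ge1+\Gamma\max\{2,\ 32\bar\zeta/c^2\},\qquad\bar\zeta=\sup_{x\in\mathcal D}\zeta(x,u(x)).\tag{3.8}$$

**Theorem 3.3.** *Let $\theta<1$ and $\epsilon>0$, and let $\gamma_1,\gamma_2$ be arbitrary.*

1. *Let $F$ be convex and have a minimizer, and let $d(x)$ be $x$ minus its projection onto the solution set. For $R>0$, let Assumption 3.2 hold with*
$$\mathcal D=\{x:F(x)-F_*>\epsilon,\ \|d(x)\|\le R\},\qquad u=d/\|d\|.$$
*If $\eta:=\alpha w(G)\le c\epsilon/(16G^2)$, then*
$$\mathbb E[\tau]\le\frac{4\|d(x_0)\|^2}{c\,\eta\,\epsilon}+\frac{256G^2R^2}{c^2\epsilon^2}\mathbb E[J],$$
$$\mathbb P\big(F(x_\tau)-F_*>\epsilon\big)\le\frac{\|d(x_0)\|^2}{R^2}+\frac{64\eta G^2}{c\,\epsilon}\mathbb E[J].$$

2. *Let $F$ be bounded below and have an $L$-Lipschitz gradient. Let Assumption 3.2 hold with*
$$\mathcal D=\{x:\|\nabla F(x)\|>\epsilon\},\qquad u=\nabla F/\|\nabla F\|.$$
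*Let $\sigma^2$ bound $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2$ on $\mathcal D$, and set $\lambda=\big(1+\sigma^2/((s_0-1)\epsilon^2)\big)^{1/2}$. If $\eta:=\alpha w(\lambda\epsilon)\le c/(16L\lambda^2)$, then*
$$\mathbb E[\tau]\le\frac{8(F(x_0)-F_*)}{c\,\eta\,\epsilon^2}+\frac{256\lambda G^2}{c^2\epsilon^2}\mathbb E[J].$$

**Proof.** Since $s_k\ge s_0$, condition (3.3) holds for all $k<\tau$. Moreover $\mathbb E\sum_{k<\tau}\pi_k=\mathbb E[J]$.

*Item 1.* Write $d_k=d(x_k)$. For $k<\tau$, convexity gives $m\|d_k\|\ge\epsilon$, and hence $\|d_k\|/m\le R^2/\epsilon$. We have $\|d_{k+1}\|\le\|d_k+p_k\|$. Lemma 3.2 with $H=G$ yields

$$\begin{aligned}
\mathbb E_k\|d_{k+1}\|^2&\le\|d_k\|^2-\frac c2\eta\epsilon+\frac{64\eta G^2R^2}{c\,\epsilon}\pi_k+4\eta^2G^2\\
&\le\|d_k\|^2-\frac c4\eta\epsilon+\frac{64\eta G^2R^2}{c\,\epsilon}\pi_k.
\end{aligned}$$

Sum up to $\min\{\tau,K\}$ and let $K\to\infty$. Monotone convergence and Fatou's lemma give

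$$\mathbb E\|d_\tau\|^2+\frac c4\eta\epsilon\,\mathbb E[\tau]\le\|d_0\|^2+\frac{64\eta G^2R^2}{c\,\epsilon}\mathbb E[J].$$

Both claims follow, because $F(x_\tau)-F_*>\epsilon$ implies $\|d_\tau\|>R$.

*Item 2.* For $k<\tau$ we have $\epsilon<m=\|\nabla F(x_k)\|\le G$. We may take $H=\lambda m$, since $H^2\ge m^2+\sigma^2/(s_k-1)$. By admissibility, $\eta_k=\alpha w(\lambda m)$ satisfies $\eta\epsilon/m\le\eta_k\le\eta$. The descent lemma and (3.4) give

$$\begin{aligned}
\mathbb E_k[F(x_{k+1})]&\le F(x_k)-\frac c4\eta_km^2+\frac{32}c\eta_k\lambda Gm\,\pi_k+2L\eta_k^2\lambda^2m^2\\
&\le F(x_k)-\frac c8\eta\epsilon^2+\frac{32}c\eta\lambda G^2\pi_k.
\end{aligned}$$

Summing as before completes the proof. □

The three hyper-parameters enter Theorem 3.3 only through $\eta$. The theorem includes clipped SG steps ($\gamma_2=0$) and pure trust-region steps ($\gamma_2=0$, $\gamma_1=\infty$), which the analyses in [2, 4, 5] exclude. At the largest allowed $\eta$, the first terms in the bounds on $\mathbb E[\tau]$ have the orders

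$$\frac{G^2\|d(x_0)\|^2}{\epsilon^2}\qquad\text{and}\qquad L(F(x_0)-F_*)\Big(\frac1{\epsilon^2}+\frac{\sigma^2}{s_0\epsilon^4}\Big).$$

These are the standard bounds for tuned SG in the Lipschitz convex case and in the smooth nonconvex case, see e.g. [9] for the latter.

We always have $J\le N-s_0$. If each rejection at least doubles the size or raises it to $N$, then $J\le\lceil\log_2(N/s_0)\rceil$. Given any such bound $\bar J\ge1$, the choices $R=2\|d(x_0)\|$ and $\eta\le c\epsilon/(256G^2\bar J)$ make the probability of failure in Item 1 at most $1/2$. In Item 2, $\bar\zeta\epsilon^2$ is bounded by the largest eigenvalue of the gradient covariance, rather than by its trace $\sigma^2$.

For comparison, consider TRish with a fixed sample size $s$ and no tests. Split $Z=P+Y$ as in Lemma 3.2, and use $|w-\frac{\gamma_1+\gamma_2}2|\le\frac{\gamma_1-\gamma_2}2$. This gives

$$-\frac1\alpha\mathbb E_k[u^Tp_k]\ge\gamma_2m\Big(1-\frac{\kappa-1}2\sqrt{\zeta/s}\Big).\tag{3.9}$$

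So $s>(\kappa-1)^2\zeta/4$ ensures descent. Section 4.2 shows that the factor $\kappa^2$ is necessary here, while (3.8) contains no such factor.

### 3.3. Least squares and logistic regression

We now bound $\bar\zeta$ in Item 1 of Theorem 3.3. Let the $F_i$ be convex, and write $d=d(x)$ and $x_*=x-d$. By monotonicity of the gradients, $Y_i=u^T\nabla F_i(x_*)$ is feasible in (3.2). Hence only the noise at the solution matters:

$$\zeta(x,u)\le\frac{\frac1N\sum_i(d^T\nabla F_i(x_*))^2}{(d^T\nabla F(x))^2}.\tag{3.10}$$

**Proposition 3.4.** *Let $x_*$ be a minimizer of $F$.*

1. *If $F_i(x)=\frac12(z_i^Tx-y_i)^2$, then $\bar\zeta\le\max_iF_i(x_*)/\epsilon$.*
2. *Let $F_i(x)=\varphi(y_iz_i^Tx)$, where $\varphi(t)=\log(1+e^{-t})$ and $y_i=\pm1$. Put $h_i=\varphi''(y_iz_i^Tx_*)$ and $\|d\|_*^2=\frac1N\sum_ih_i(z_i^Td)^2$. Let $K_2,K_3$ be such that, for all $d$,*
$$\frac1N\sum_i(d^T\nabla F_i(x_*))^2\le K_2\|d\|_*^2,\qquad\frac1N\sum_ih_i|z_i^Td|^3\le K_3\|d\|_*^3.$$
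*Then $\bar\zeta\le K_2(\epsilon^{-1/2}+K_3)^2$.*

**Proof.** In both cases the values $z_i^Tx_*$ are the same for all minimizers. Let $Q=d^T\nabla F(x)$.

*Item 1.* Here $Q=\frac1N\sum_i(z_i^Td)^2=2(F(x)-F_*)>2\epsilon$. The numerator in (3.10) is at most $2Q\max_iF_i(x_*)$.

*Item 2.* As in [1], the inequality $|\varphi'''|\le\varphi''$ gives

$$(\varphi'(t+a)-\varphi'(t))\,a\ge\varphi''(t)|a|(1-e^{-|a|})\ge\frac{\varphi''(t)a^2}{1+|a|}.$$

Hence $Q\ge\frac1N\sum_ih_i(z_i^Td)^2/(1+|z_i^Td|)$. By the Cauchy–Schwarz inequality, $\|d\|_*^4\le Q(\|d\|_*^2+K_3\|d\|_*^3)$, and so $\|d\|_*\le\sqrt Q+K_3Q$. Insert this in (3.10) and use $Q\ge\epsilon$. □

These bounds are invariant under invertible linear changes of the features. The best constant $K_2$ equals one when the gradient covariance at $x_*$ equals the Hessian. For both models, then, an initial sample of order $1/\epsilon$ suffices as $\epsilon\to0$, uniformly in $\gamma_1,\gamma_2$. By contrast, [2, Theorem 2.2] needs a sample of order $\kappa^2\sigma^2/(\mu\epsilon)$, where $\mu$ is the Polyak–Łojasiewicz constant. The analysis of normalized steps in [10], which covers a wider class of losses, needs order $1/\epsilon^2$.

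## 4. Worst-case examples

Let $\mathbf 1$ be the vector of ones in $\mathbb R^N$, and let $z_i=e_i-\mathbf 1/N$. The first two examples use Algorithm 1 without safeguards. The third includes the safeguard of [2].

### 4.1. Theorem 3.1 fails for $\theta>1$

Fix $\theta,\nu>1$ and $s=s_0$. On the space $\mathbf 1^\perp$, let $F_i(x)=\frac12(z_i^Tx-1)^2$. Then $F(x)=\frac12+\|x\|^2/(2N)$, and the assumptions of Theorem 3.1 on the problem hold.

Write $\nabla F_i(x)=\varrho_iz_i$. For every $x$ and every sample $S$ of size $s$,

$$s^2\|g\|^2=\sum_{i\in S}\varrho_i^2-\frac1N\Big(\sum_{i\in S}\varrho_i\Big)^2\ge\Big(1-\frac sN\Big)\sum_{i\in S}\|\nabla F_i(x)\|^2.$$

Consequently

$$\frac1{s(s-1)}\sum_{i\in S}\|\nabla F_i(x)-g\|^2\le\frac{sN/(N-s)-1}{s-1}\|g\|^2.$$

The factor on the right tends to one as $N\to\infty$. For large $N$, every sample therefore passes at every point, and $s_k=s$ for all $k$. At $x=0$, every sample has $\|g\|^2=1/s-1/N>0$. The steps near the minimizer thus have length bounded away from zero, and $x_k$ converges to it on no sample path.

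### 4.2. The factor $\kappa^2$ returns without the test, or for $\theta>1$

Let $n=1$, $s\ge2$, $N=3s$, $\kappa\ge6$, $\gamma_1=2$ and $\gamma_2=2/\kappa$. With $a=\sqrt{(\kappa-5)s+1}$, consider the least squares problem

$$F_1(x)=\tfrac12\big(ax+(N-1)/a\big)^2,\qquad F_i(x)=\tfrac12(x-1)^2\quad(i\ge2).$$

Then $F'(x)=(\kappa-2)x/3$ and $x_*=0$. Take $\epsilon=F(1/4)-F_*$, $R=1$, $x_0=1$ and $\alpha\le1/16$. By (3.10),

$$\bar\zeta\le\frac{N-1}{F'(1/4)^2}\le\frac{432\,s}{(\kappa-2)^2}.$$

The sample gradient is $x-1$ with probability $2/3$, when $1\notin S$. Otherwise it is $2+(\kappa-4)x$.

Let $x\in[1/4,1]$. A sample without index 1 has zero variance and passes. For a sample containing it, (2.1) reads

$$1+\frac{1-x}{2+(\kappa-4)x}\le\theta,$$

which holds if $\theta\ge1+3/(\kappa+4)$. The orthogonality test is void in one dimension. For such $\theta$ there is no rejection before time $\tau$, and the method coincides with TRish with fixed sample size $s$.

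On $[1/4,1]$, no step leads above $1$, and no step moves left by more than $2\alpha$. On $[1/4,1/2]$ all steps are normalized: they equal $+\alpha$ with probability $2/3$ and $-\alpha$ with probability $1/3$. There $2^{-x_k/\alpha}$ is a martingale. Each excursion into $(-\infty,1/2]$ starts above $1/2-2\alpha$, so it reaches $(-\infty,1/4]$ with probability at most $4\cdot2^{-1/(4\alpha)}$. Hence

$$\mathbb P(\tau\le K)\le4K\,2^{-1/(4\alpha)}.$$

The time to reach accuracy $\epsilon$ is exponential in $1/\alpha$, although $s\ge(\kappa-2)^2\bar\zeta/432$. Under Theorem 3.3 it would be $O(1/\alpha)$. Thus the factor $\kappa^2$ in (3.9) has the right order, and for no $\theta>1$ can (3.8) be replaced by a condition of the form $s_0\ge C(\theta,\nu)(1+\bar\zeta)$.

### 4.3. Divergence with the recommended settings

It was observed in [3, §4.2] that the sample tests may pass on noise alone. The safeguard proposed there, and adopted in [2], repeats them with $g$ replaced by the average of the last ten sample gradients. We show that this does not prevent divergence.

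Let $\theta=0.9$, $\nu=5.84$, $s=s_0\ge32$ and $N=100s$. The case $s=32$ is the initial size prescribed in [2]. Let $\gamma_2\le1$ and $\gamma_1\ge1.01$, and let $\alpha>0$ be arbitrary. For $x=(\xi,y)\in\mathbb R\times\mathbb R^N$, define

$$F_i(x)=\mu h(\xi)+q_i\xi+\sqrt s\,z_i^Ty,\qquad q_1=(N-1)b,\qquad q_i=-b\quad(i\ge2).$$

Here $b=10^{-4}$, the constant $\mu\in(0,b)$ is fixed below, and $h$ is the Huber function, with $h(0)=0$ and $h'(\xi)=\max\{-1,\min\{1,\xi\}\}$. The components are convex and Lipschitz and have Lipschitz gradients. Their mean is $F(x)=\mu h(\xi)$.

*No rejection occurs.* Let $\bar g$ be an average of at most ten sample gradients, evaluated at any points. Its second block is $\sqrt s(\beta-\mathbf 1/N)$, where $\beta$ is a probability vector with at most $10s$ nonzero entries. Therefore

$$\|\bar g\|^2\ge s\Big(\frac1{10s}-\frac1N\Big)=0.09.$$

The first coordinates of the $\nabla F_i$, $i\in S$, form a vector of norm at most $Nb+2b\sqrt s\le0.0101s$. Since $\sum_{i=1}^Nz_iz_i^T$ is an orthogonal projector,

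$$\Big(\sum_{i\in S}(\nabla F_i^T\bar g)^2\Big)^{1/2}\le(\sqrt s+0.0101s)\|\bar g\|.$$

With $\bar g$ in place of $g$, the square root of the left side of (2.1), divided by $\|\bar g\|^2$, is thus at most

$$\frac{\sqrt s+0.0101s}{0.3\sqrt{s(s-1)}}+\frac1{\sqrt{s-1}}<0.82<\theta.$$

The left side of (2.2) is at most $(1+0.0101^2)s/(s-1)<1.04<0.09\,\nu^2$. So the tests and the safeguard are always satisfied.

*The iterates diverge.* Let $t=\mu h'(\xi)$. The first coordinate of the sample gradient is $t-b$ with probability $0.99$ and $t+99b$ otherwise. Its second block has squared norm $0.99$. Hence $\|g_k\|\in[1/\gamma_1,1/\gamma_2]$, and every step is normalized. The mean increment of $\xi$ is $-\alpha\Psi(t)$, where

$$\Psi(t)=0.99\,\chi(t-b)+0.01\,\chi(t+99b),\qquad\chi(a)=\frac a{\sqrt{0.99+a^2}}.$$

The function $\Psi$ is increasing and independent of $s$, and

$$\Psi(0)=0.99\,b\big[(0.99+99^2b^2)^{-1/2}-(0.99+b^2)^{-1/2}\big]<0.$$

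Fix $\mu\in(0,b)$ with $\Psi(\mu)<0$. The increments of $\xi_k$ are bounded by $\alpha$ and have conditional mean at least $\alpha|\Psi(\mu)|$. Thus $F(x_k)\to\infty$ almost surely, for every $\alpha$ and every starting point.

The example has three consequences.

- The sample tests do not imply the exact ones. The first coordinate of $g_k$ has variance $99b^2>\theta^2\|\nabla F\|^2$, so the exact inner product test is violated wherever $\nabla F\ne0$.
- Item 1 of Theorem 3.1 cannot be improved to convergence by assuming only that $F$ is convex and attains its minimum. Here the components are unbounded below.
- Condition (3.8) has the right order in $\bar\zeta$. For $\epsilon=\mu/2$, (3.10) gives $s\ge(\mu/10b)^2\,\bar\zeta$, with an absolute constant. Yet, by the Azuma–Hoeffding inequality, the probability of ever reaching accuracy $\epsilon$ from $\xi_0=2$ tends to zero with $\alpha$.

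## 5. Conclusions

We analysed TRish_AS with the tests that it actually computes. These tests limit the influence of single gradients on the steplength, provided that $\theta<1$. This yields almost sure convergence for every ratio $\gamma_1/\gamma_2$, and it removes a factor of order $(\gamma_1/\gamma_2)^2$ from the sample size needed for a prescribed accuracy. It gives a rigorous form to the reduced sensitivity observed in [2].

The results have limits. The constant $32\Gamma/c^2$ in (3.8) is about $1.4\cdot10^5$ at the recommended tolerances, and we have not tried to optimize it. For ratios up to 64, the constant in the fixed-sample bound (3.9) is smaller. Theorem 3.3 therefore establishes uniformity in $\gamma_1,\gamma_2$, but does not predict the sample sizes seen in experiments. It also counts iterations rather than gradient evaluations. We leave open the boundary case $\theta=1$, and whether a longer averaging window would make condition (3.8) unnecessary.

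## References

[1] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010), pp. 384–414.

[2] S. Bellavia, B. Morini, S. Rebegoldi, *An investigation of stochastic trust-region based algorithms for finite-sum minimization*, arXiv:2404.13382, 2024.

[3] R. Bollapragada, R. Byrd, J. Nocedal, *Adaptive sampling strategies for stochastic optimization*, SIAM J. Optim., 28 (2018), pp. 3312–3343.

[4] F. E. Curtis, K. Scheinberg, R. Shi, *A stochastic trust region algorithm based on careful step normalization*, INFORMS J. Optim., 1 (2019), pp. 200–220.

[5] F. E. Curtis, R. Shi, *A fully stochastic second-order trust region method*, Optim. Methods Softw., 37 (2022), pp. 844–877.

[6] A. Cutkosky, H. Mehta, *Momentum improves normalized SGD*, ICML, 2020.

[7] B. Efron, C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), pp. 586–596.

[8] O. Gaash, K. Y. Levy, Y. Carmon, *Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions*, arXiv:2502.16492, 2025.

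[9] S. Ghadimi, G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming*, SIAM J. Optim., 23 (2013), pp. 2341–2368.

[10] E. Hazan, K. Y. Levy, S. Shalev-Shwartz, *Beyond convexity: stochastic quasi-convex optimization*, NeurIPS, 2015.

[11] B. Jastrzębski, *A stochastic gradient method with self-piloted sample sizes*, arXiv:2612.28818, 2026.

[12] A. Koloskova, H. Hendrikx, S. U. Stich, *Revisiting gradient clipping: stochastic bias and tight convergence guarantees*, ICML, 2023.

[13] T. T.-K. Lau, H. Liu, M. Kolar, *AdAdaGrad: adaptive batch size schemes for adaptive gradient methods*, arXiv:2402.11215, 2024.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] Y. Xie, R. Bollapragada, R. Byrd, J. Nocedal, *Constrained and composite optimization via adaptive sampling methods*, arXiv:2012.15411, 2020.

[16] Y. Yang, E. Tripp, Y. Sun, S. Zou, Y. Zhou, *Independently-normalized SGD for generalized-smooth nonconvex optimization*, arXiv:2410.14054, 2024.
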